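# The Optimal Number of Features for Random-Feature Newton Methods in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for kernel risk minimization becomes cheaper when the Gram matrix inside the Hessian is replaced by a sum of $m$ features. We determine how small $m$ can be when the features and their weights may depend on the data. The answer is an explicit function of the eigenvalues, and it is sharp up to an absolute constant in the worst case for every spectrum and regularization. For power-law and geometric spectra at fixed accuracy, it is the square of the effective dimension. Every independent sampling scheme needs polynomially more features in the first case and exponentially more in the second. The upper bound comes from a general sparsification theorem, which gives the optimal number of terms for approximating a matrix product in spectral norm for any two sequences of singular values.

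## I. Introduction

Training a kernel method on samples $\{(x_i,y_i)\}_{i=1}^n$ amounts to minimizing
$$F(w)=\frac1n\sum_{i=1}^n\ell\big(y_i,[Kw]_i\big)+\frac\lambda2\,w^\top Kw,\qquad w\in\mathbb R^n,\tag{1}$$
where $\ell$ is a convex loss and $K$ is the Gram matrix. Newton's method converges quickly near the solution, but each step requires solving a dense $n\times n$ system. Randomized second-order methods lower this cost by working with a compressed Hessian.

### A. Hessian Approximation in RKHS

Let $D(w)$ be the diagonal matrix with entries $\ell''(y_i,[Kw]_i)$. The Hessian of (1) is
$$H(w)=\tfrac1nKD(w)K+\lambda K.\tag{2}$$
Chang and Shahrampour [1] consider composite kernels $K=K_1+\mu I$. Their random-feature Newton method (RFN) approximates $K_1$ by $m$ independent random features and substitutes the result into (2). Apart from the gradient, a step then costs $O(m^2n+m^3)$.

They prove that a certain $m$ is sufficient, and they propose data-dependent sampling as future work. Because $K$ appears twice in (2), the usual spectral guarantees for kernel approximation do not transfer to the Hessian. This leaves the following question.

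**Problem 1.** *How many features does the RFN Hessian need if they are chosen in the best possible way? Can a sampling distribution attain this number?*

### B. Our Contributions

- We answer the first question up to an absolute constant (Theorem 3). The answer is the quantity $m_*(\epsilon)$ in (5). One set of $O(m_*(\epsilon))$ features works for all iterates, all labels, and all losses of bounded curvature. The same number is optimal for approximating the objective itself (Corollary 4).
- We find the optimal number of terms in a spectral-norm approximation $\sum_sc_sU_sV_s^\top$ of a product $UV^\top$, for any prescribed singular values of $U$ and $V$ (Theorem 2). Up to constants, this contains the Batson–Spielman–Srivastava theorem [11] and the deterministic stable-rank bound of Cohen, Nelson and Woodruff [12]. It can be exponentially smaller than the latter.
- We answer the second question negatively (Theorem 5). This already holds for the Gaussian kernel on the line. For that kernel we also prove lower bounds against arbitrary frequencies and signed weights.

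The longer proofs are in the Appendix (Section VI).

### C. Related Literature

**– Randomized Newton Methods and Random Features:** Sub-sampled and sketched Newton methods [8], [9] use estimates that are linear in the sampled terms. Their size can be as small as the effective dimension, up to logarithms. The same holds for approximating $K$ by random features [2] drawn from leverage scores [3], [4], [6]. Generalization bounds are given in [5], and data-dependent compression in Frobenius norm is studied in [7]. These results do not determine the cost of approximating (2).

**– Sparsification and Quadrature:** A sum of rank-one positive semidefinite matrices in dimension $n$ has a $(1\pm\epsilon)$ approximation with $O(n/\epsilon^2)$ terms [11]; see [13] for lower bounds. The extension to products in [12] uses only the spectral and Frobenius norms of the factors.

Reis and Rothvoss [14] obtained sparsifiers by repeated partial coloring. Linear side constraints were incorporated in [15] and [16], the latter using the deterministic walk of [17]. Lemma 1 follows this scheme with a weighted log-determinant barrier, which lets many matrices have different accuracies at an additive cost.

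Exact moment matching with positive weights underlies the kernel quadrature of [18]. When one factor has rank one, Theorem 2 gives the tail-sum rate known from sampling and integration theory [19], [20]. Our Fourier lower bound combines the trace bound on rank, as used in [21], with a sparse ruler, as used in [22]. To our knowledge, a sharp bound for two arbitrary sequences of singular values has not appeared before.

## II. Newton Method with Selected Features

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_A^2=y^\top Ay$. The number of nonzero entries of $c$ is $\|c\|_0$. Hidden constants are absolute unless stated otherwise. Running times assume exact real arithmetic and exact singular value decompositions.

### B. Background on Random Features

A random-feature representation of $K_1$ has the form $K_1=\mathbb E[Z(\omega)Z(\omega)^\top]$, where row $i$ of $Z(\omega)$ is the feature $\phi(x_i,\omega)$. We allow $Z(\omega)$ to have several columns, so a sine–cosine pair counts as one feature. No boundedness is assumed.

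A finite-dimensional expectation lies in the convex hull of the values being averaged. By Carathéodory's theorem, there is therefore a finite *pool*
$$K_1=\sum_{s=1}^NZ_sZ_s^\top,\qquad N\le n^2+1,$$
in which each $Z_s$ is a multiple of some $Z(\omega_s)$. An approximation with $m$ features is
$$\widehat K=\widehat K_1+\mu I,\qquad \widehat K_1=\sum_sc_sZ_sZ_s^\top,\qquad\|c\|_0=m.$$
As in [1], we set $\widehat H(w)=\frac1n\widehat KD(w)\widehat K+\lambda\widehat K$.

### C. Accuracy of the Approximate Hessian

**Assumption 1.** The parameters $\lambda,\mu$ are positive, and the loss is twice differentiable with $0\le\ell''\le\lambda_1$.

Put $\nu=\lambda n/\lambda_1$, $H_D=KDK+\nu K$ and $\widehat H_D=\widehat KD\widehat K+\nu\widehat K$. We call $\widehat K$ **$\epsilon$-accurate** if
$$(1-\epsilon)H_D\preceq\widehat H_D\preceq(1+\epsilon)H_D\quad\text{for all diagonal }0\preceq D\preceq I.\tag{3}$$
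This implies $(1-\epsilon)H(w)\preceq\widehat H(w)\preceq(1+\epsilon)H(w)$ for all $w$. For the logistic loss with $\lambda_1=1/4$, the two statements are equivalent. Indeed, $K$ is invertible, so the diagonal of $D(w)$ ranges over all of $(0,1/4]^n$.

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero eigenvalues of $K_1$, and define
$$\beta_j^2=\frac{\sigma_j}{\sigma_j+\mu},\qquad\alpha_i^2=\beta_i^2+\frac{\sigma_i}{\nu},\qquad d=\sum_j\beta_j^2.\tag{4}$$
Here $d$ is the effective dimension. The quantity that answers Problem 1 is
$$m_*(\epsilon)=\sum_{j=1}^r\ \max_{1\le i\le j}\ \min\Big\{i,\ \frac{\alpha_i^2\beta_j^2}{\epsilon^2}\Big\}.\tag{5}$$
To interpret it, write the error in the eigenbasis of $K_1$. Forcing the first $i$ entries of column $j$ to vanish costs $i$ features. Controlling the later entries by averaging costs about $\alpha_i^2\beta_j^2/\epsilon^2$ features. The $j$th summand is the break-even point.

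### D. Algorithm: RFN with Selected Features

**Algorithm 1**

1. **Input:** a pool $\{Z_s\}$, parameters $\lambda,\lambda_1,\mu$, an accuracy $\epsilon$, and a point $w_0$.
2. Form $U_s=(\nu^{-1}I+K^{-1})^{1/2}Z_s$ and $V_s=K^{-1/2}Z_s$.
3. Compute weights $c$ by Theorem 2(a) with $\delta=\epsilon/3$, and form $\widehat K$.
4. Iterate $w_{t+1}=w_t-\widehat H(w_t)^{-1}\nabla F(w_t)$, with a line search away from the solution.

Steps 2 and 3 do not use the labels and are performed once.

### E. Comparison of Feature Complexity

Table I takes $\nu=\mu$, $\kappa=\sigma_1/\mu\ge2$ and $d\ge3$. The first bound in each row follows from [12]. Applied to the Hessian, that result gives only $O(\kappa d/\epsilon^2)$. The last two rows are derived in Section IV.

**Table I.** Number of features, in the worst case for the given spectrum.

| Spectrum | Only $\widehat K\approx K$ | Hessian, i.i.d. sampling | Hessian, optimal selection |
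|---|---|---|---|
| General | $O(d/\epsilon^2)$ | $\Omega(\kappa d/\epsilon^2)$ for integer $\sigma_j$ | $\Theta(m_*(\epsilon))$ |
| $\sigma_j\asymp\sigma_1j^{-\gamma}$, $\gamma>1$ | $O(d/\epsilon^2)$ | $\Omega(d^{\gamma+1}/\epsilon^2)$ | $\Theta(d^2/\epsilon^{2/\gamma})$ |
| $\sigma_j\asymp\sigma_1e^{-j}$ | $O(d/\epsilon^2)$ | $\Omega(de^d/\epsilon^2)$ | $\Theta\big((d+\log\frac1\epsilon)^2\big)$ |

**Remark 1.** Our lower bounds concern substitution of $\widehat K$ into (1) or (2). One can instead cancel a factor of $K$ from the Newton equation, as in [10], and approximate the remaining system. That requires only $\widehat K\approx K$, but it controls the step in a different norm and does not give (3).

## III. Theoretical Results

### A. Norm Bound for Matrix Products

We first sparsify many matrices at once, each to its own accuracy, while preserving linear equations exactly.

**Lemma 1 (Simultaneous Sparsification).** *Let $A_{ts}\succeq0$ satisfy $\sum_{s=1}^NA_{ts}\preceq I$ for each of finitely many indices $t$. Let $\epsilon_t\in(0,1]$ and $R=\sum_{t,s}\mathrm{Tr}[A_{ts}]/\epsilon_t^2$. Fix $n_0$ linear equations satisfied by the all-ones vector. Then these equations have a solution $c\ge0$ with*
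$$\|c\|_0=O(R+n_0+1),\qquad\Big\|\sum_s(c_s-1)A_{ts}\Big\|\le\epsilon_t\quad\text{for all }t.$$
*It can be found deterministically in polynomial time.*

For the next theorem, let $\alpha$ and $\beta$ be any nonincreasing nonnegative sequences, padded with zeros to a common length. For $\delta>0$, put $x_{ij}=\alpha_i^2\beta_j^2/\delta^2$ and
$$g_i=\max_{j\le i}\min\{j,x_{ij}\},\qquad h_j=\max_{i\le j}\min\{i,x_{ij}\},\qquad M(\delta)=\sum_ig_i+\sum_jh_j.\tag{6}$$
For $C\ge1$ we have $M(\delta/C)\le C^2M(\delta)$, and likewise for $m_*$. Constant changes of accuracy therefore cost only constant factors.

**Theorem 2 (Optimal Sparsification of Products).**

*(a) Let $U=[U_1,\dots,U_N]$ and $V=[V_1,\dots,V_N]$ have singular values $\alpha$ and $\beta$, where $U_s$ and $V_s$ have equally many columns. For every $\delta>0$, a deterministic polynomial-time algorithm finds $c\ge0$ with $\|c\|_0=O(M(\delta))$ and*
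$$\Big\|\sum_sc_sU_sV_s^\top-UV^\top\Big\|\le\delta.\tag{7}$$

*(b) For all $\alpha,\beta$ and $0<\delta\le\alpha_1\beta_1/2$, there are $U,V$ with these singular values and single-column blocks such that every real $c$ satisfying (7) has $\|c\|_0=\Omega(M(\delta))$.*

Dropping the caps $i$ and $j$ in (6) gives $(\|U\|^2\|V\|_F^2+\|V\|^2\|U\|_F^2)/\delta^2$, which is the bound of [12]. If $\alpha$ and $\beta$ each consist of $n$ ones and $\delta\le1$, then $M(\delta)\asymp\min\{n/\delta^2,n^2\}$. Taking $U=V=[Z_1,\dots,Z_N]$ gives the optimal number of features for the estimate $\|\widehat K-K\|\le\delta$ on which the analysis in [1] rests.

### B. Optimal Hessian Approximation

From now on, $\alpha$ and $\beta$ are given by (4) whenever a kernel is involved.

**Theorem 3 (Feature Complexity of the Hessian).**

*(a) For every pool and every $\epsilon\in(0,1]$, Algorithm 1 produces an $\epsilon$-accurate $\widehat K$ with $O(m_*(\epsilon))$ positively weighted features.*

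*(b) Fix any $\sigma_1\ge\dots\ge\sigma_r>0$, any $\mu,\nu>0$ and $n\ge2r$, and let $0<\epsilon\le\min\{1/4,\alpha_1\beta_1/15\}$. There is a feature representation with this spectrum for which every $\epsilon$-accurate $\widehat K$ uses $\Omega(m_*(\epsilon))$ features, even with signed weights.*

If $\sigma_1\ge\mu$, part (b) covers every $\epsilon\le1/30$. Some upper limit on $\epsilon$ is necessary, since no features are needed when $\epsilon\ge3\alpha_1\beta_1$.

**Corollary 4 (Approximation of the Objective).** *Let $\widehat F$ be (1) with $K$ replaced by $\widehat K$. The features of Algorithm 1 satisfy $|\widehat F(w)-F(w)|\le\epsilon F(w)$ for all $w$, all labels, and all nonnegative losses obeying Assumption 1. Conversely, any $\widehat K$ with this property is $\epsilon$-accurate.*

*Proof.* Write $F=F_0+F_1$ for the loss and penalty terms. Let $\delta=\epsilon/3$ and $e=(\widehat K-K)w$. Inequality (12) in the Appendix gives $\lambda_1\|e\|^2/n\le2\delta^2F_1$, and it shows that the penalty changes by at most $\delta F_1$.

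A nonnegative smooth loss satisfies $|\ell'|^2\le2\lambda_1\ell$. By Taylor's formula and Cauchy–Schwarz, the loss term changes by at most $2\delta\sqrt{F_0F_1}+\delta^2F_1$. The total change is at most $3\delta F$.

For the converse, take $\ell(y,u)=\lambda_1yu^2/2$ with $y\in[0,1]$. Then $F(w)=\frac{\lambda_1}{2n}w^\top H_Dw$ with $D=\mathrm{diag}(y_i)$. ∎

The experiments in [1] also use $\widehat K$ in the gradient and report that the risk saturates. With the present features, minimizing $\widehat F$ gives a risk of at most $\frac{1+\epsilon}{1-\epsilon}\min F$.

### C. Lower Bounds for Fourier Features

Let $k_1(x-x')$ be a continuous positive definite kernel on $\mathbb R$ that equals $1$ at the origin and vanishes at infinity. The Gaussian and Matérn kernels are examples. Consider all approximations
$$[\widehat K_1]_{ij}=\sum_{s=1}^mc_s\cos\big(\omega_s(x_i-x_j)\big),\qquad c_s,\omega_s\in\mathbb R.\tag{8}$$

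**Theorem 5 (Fourier Features).** *Let $\sigma_1\ge\dots\ge\sigma_r$ be positive integers with sum $n$, and let $0<\epsilon\le1/10$. Each statement below holds on some data set whose nonzero Gram eigenvalues are arbitrarily close to the $\sigma_j$.*

*(a) If $1\le a\le b\le r/2$ and $\sigma_a\ge\mu$, every $\epsilon$-accurate approximation (8) has*
$$m=\Omega\big(b\min\{a,\ \alpha_a^2\beta_{2b}^2/\epsilon^2\}\big).$$

*(b) Suppose in addition that $\sigma_{b+1}\le\mu=\nu$ and $c\ge0$. If (3) holds merely for $D=I$, then $m=\Omega(b\min\{a,\sigma_a\sigma_{2b}/\mu^2\})$.*

*(c) Let $\sigma_1\ge\mu$ and $d\ge3$. Suppose the pairs $(\omega_s,c_s)$ are i.i.d. from any law, which may depend on the data. If (8) is $\epsilon$-accurate with probability at least $0.99$, then $m=\Omega(\alpha_1^2d/\epsilon^2)$.*

Part (c) covers every i.i.d. importance sampling scheme, including leverage scores. For approximating $K$, independent sampling loses only a logarithm. For approximating the Hessian, it can lose an exponential factor in $d$.

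### D. Local Superlinear Convergence

Let $w^*$ minimize $F$, and write $\|\cdot\|_*=\|\cdot\|_{H(w^*)}$.

**Corollary 6 (Error Recursion).** *Suppose $H(\cdot)$ is Lipschitz and iteration $t$ uses an $\epsilon_t$-accurate $\widehat K$ with $\epsilon_t\le1/3$. In a neighborhood of $w^*$, the unit step satisfies*
$$\|w_{t+1}-w^*\|_*\le\frac{\epsilon_t}{1-\epsilon_t}\|w_t-w^*\|_*+C\|w_t-w^*\|_*^2.$$
*The neighborhood and the constant $C$ depend only on $F$.*

*Proof.* Let $e_t=w_t-w^*$ and $\bar H=\int_0^1H(w^*+ue_t)\,du$. Then $e_{t+1}=(I-\widehat H(w_t)^{-1}\bar H)e_t$. In coordinates where $H(w^*)=I$, both $\bar H$ and $H(w_t)$ equal $I+O(\|e_t\|)$. Hence (3) gives $\|I-\widehat H(w_t)^{-1}\bar H\|\le\epsilon_t/(1-\epsilon_t)+O(\|e_t\|)$. ∎

As in [1], geometrically decreasing $\epsilon_t$ gives superlinear convergence. For a geometric spectrum, the number of features then grows like $t^2$, whereas the sample size in [1] grows exponentially in $t$.

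For the squared loss, the error is multiplied exactly by $I-\widehat H^{-1}H$. If this map contracts by a factor $1/20$, then (3) holds for $D=I$ and $\epsilon=1/10$. Theorem 5(b) therefore limits the convergence rate of RFN itself.

## IV. Examples

We take $\nu=\mu$, $\kappa=\sigma_1/\mu$ and $\epsilon\le1/30$. Then $\alpha_i^2\asymp\sigma_i/\mu$ and $\beta_j^2\asymp\min\{1,\sigma_j/\mu\}$. In the first two examples, $\kappa\ge2$ and constants may depend on the decay profile. When $\sigma_r\ge1$, rounding the eigenvalues to integers for Theorem 5 changes only these constants.

**– Power-law decay:** Let $\sigma_j\asymp\sigma_1j^{-\gamma}$ with $\gamma>1$. Put $J=(\kappa/\epsilon)^{2/\gamma}$ and assume $r\ge J$. Then $d\asymp\kappa^{1/\gamma}$ and $\alpha_i^2\beta_j^2/\epsilon^2\lesssim(J/(ij))^\gamma$. The $j$th summand of (5) is thus at most a constant times
$$\min\big\{(J/j)^{\gamma/(\gamma+1)},\ (J/j)^\gamma\big\},$$
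and these numbers sum to $O(J)$. Choosing $i=1$ shows that each summand with $j\le J$ is $\Omega(1)$. Hence $m_*(\epsilon)\asymp d^2\epsilon^{-2/\gamma}$.

Theorem 5(a) with $a=1$ and $b\asymp J$ shows that the Gaussian kernel already requires this many features. For large $\kappa$, part (b) with $b\asymp d^2$ gives $\Omega(d^2)$ for the squared loss alone.

**– Geometric decay:** Let $\sigma_j\asymp\sigma_1e^{-j}$, $L=\log(\kappa/\epsilon)$ and $r\ge L$. Then $d=\log\kappa+O(1)$. The $j$th summand is at most $\min\{j,O(e^{2L-j})\}$. For $j\le L/4$, choosing $i=j$ shows that it is $\Omega(j)$. Hence $m_*(\epsilon)\asymp L^2$.

**– No decay assumption:** Fix $\epsilon$, and suppose only that $\mathrm{Tr}[K_1]\le n$ and $1\le\mu\le n/3$. Since $i\sigma_i\le n$, the $j$th summand is $O(\min\{n\sigma_j/\mu^2,\sqrt{n\sigma_j}/\mu\})$. Therefore
$$m_*=O\big(\min\{n^2/\mu^2,\ n^{3/2}/\mu\}\big).$$
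This order is necessary for the Gaussian kernel. In Theorem 5(a), take $a=\lceil\sqrt n/\mu\rceil$ eigenvalues equal to $\lfloor n/(2a)\rfloor$, the others equal to $1$, and $b=\lfloor n/4\rfloor$.

Thus, when $\nu=\mu$, it is possible to use $o(n)$ features on all data sets exactly when $\mu/\sqrt n\to\infty$. The threshold $\sqrt n$ appears in [1] as a sufficient condition in the different regime of fixed $\lambda$.

## V. Conclusion

We determined the number of features required by the RFN Hessian and showed that independent sampling cannot attain it. The result follows from a sharp sparsification theorem for matrix products.

The optimality is worst-case for each spectrum, so particular data sets may need fewer features. Our constants are large. The selection procedure runs in polynomial time given a pool, but it is not cheaper than one exact Newton step. Finding $O(m_*(\epsilon))$ features without forming the Gram matrix remains open.

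## VI. Appendix

### A. Proof of Lemma 1

Add the equation $\sum_{t,s}c_s\mathrm{Tr}[A_{ts}]/\epsilon_t^2=R$ to the given ones, and put $\bar R=R+n_0+1$. Start from the all-ones vector $c$. While $N'=\|c\|_0>2^{20}\bar R$, we will find $x\in[-1,1]^{N'}$, indexed by the support of $c$, such that:

1. $(c_sx_s)_s$ solves the $n_0+1$ homogeneous equations;
2. at least $N'/4$ entries of $x$ equal $\pm1$;
3. $\|\sum_sx_sc_sA_{ts}\|<\eta_t:=64\epsilon_t\sqrt{\bar R/N'}$ for all $t$.

After a change of sign, at least $N'/8$ entries equal $-1$. Replacing $c_s$ by $c_s(1+x_s)$ preserves the equations and nonnegativity, and it multiplies the support size by at most $7/8$. At every stage, the accumulated error for index $t$ is at most
$$\frac{64\cdot2^{-10}\,\epsilon_t}{1-\sqrt{7/8}}<\epsilon_t.$$
This proves the lemma once $x$ is found. It also shows inductively that $B_{ts}=c_sA_{ts}$ satisfies $\sum_sB_{ts}\preceq2I$ in every round.

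**The barrier.** Put $X_t=\eta_t^{-1}\sum_sx_sB_{ts}$ and $\rho_t=128^2/\eta_t^2\ge1$. On the set where all $\|X_t\|<1$, define
$$\Psi(x)=-\sum_t\rho_t\log\det(I-X_t^2),\qquad\Delta(x)=\langle\nabla\Psi(x),x\rangle=2\sum_t\rho_t\mathrm{Tr}\big[X_t^2(I-X_t^2)^{-1}\big].$$
The function $\Psi$ is convex. Write $|y|_x^2=y^\top\nabla^2\Psi(x)y$. If $|y|_x\le1/2$, then $x+y$ is in the domain and
$$\Psi(x+y)\le\Psi(x)+\langle\nabla\Psi(x),y\rangle+|y|_x^2.\tag{9}$$
To see this, factor $I-X_t^2=(I-X_t)(I+X_t)$ and apply $-\log(1-u)\le u+u^2$ to the eigenvalues of the normalized increment of each factor. These eigenvalues lie in $[-1/2,1/2]$ because $\rho_t\ge1$.

Let $S_t^\pm=(I\mp X_t)^{-1}$. For positive semidefinite $S$ and $B$, we have $\mathrm{Tr}[SBSB]\le\mathrm{Tr}[SB]^2$. Since $\sqrt{\rho_t}/\eta_t=\rho_t/128$,
$$\sqrt{\partial_s^2\Psi}\le\sum_t\frac{\rho_t}{128}\mathrm{Tr}\big[(S_t^++S_t^-)B_{ts}\big].$$
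Now $S_t^++S_t^-=2I+2X_t^2(I-X_t^2)^{-1}$. Summing over $s$ and using the added equation gives
$$\sum_s\sqrt{\partial_s^2\Psi}\le256\sum_{t,s}\frac{\mathrm{Tr}[B_{ts}]}{\eta_t^2}+\frac\Delta{64}\le\frac{N'}{16}+\frac\Delta{64}.\tag{10}$$

**The walk.** Start at $x=0$ and consider $\Gamma(x)=\|x\|^2-\Psi(x)$, which is at most $N'$. Until property 2 holds, make one of the following moves. Both preserve properties 1 and 3.

*Case $\Delta\le4N'$.* By (10), at most $N'/4$ indices have $\partial_s^2\Psi>1/4$. So there is a set $Q$ of at least $N'/2$ indices with $|x_s|<1$ and $\partial_s^2\Psi\le1/4$.

The vectors supported on $Q$ that satisfy property 1 form a subspace of dimension at least $|Q|/2$. On this subspace, $\nabla^2\Psi$ has trace at most $|Q|/4$. Any orthonormal basis of it therefore contains a vector $y$ with $|y|_x^2\le1/2$.

Choose the sign of $y$ so that $\langle\nabla\Gamma,y\rangle\ge0$. By (9), $\Gamma(x+uy)\ge\Gamma(x)+u^2/2$ for $0\le u\le1/2$. Move until $u=1/2$ or until a new coordinate reaches $\pm1$.

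*Case $\Delta>4N'$.* Let $\xi$ range over the eigenvalues of $X_t^2(I-X_t^2)^{-1}$. Differentiating along the ray through $x$ gives
$$|x|_x^2=\sum_{t,\xi}2\rho_t\xi(1+2\xi)\le\Delta+\Delta^2\le2\Delta^2.$$
Replace $x$ by $(1-u)x$ with $u=1/(8\Delta)$. By (9), $\Gamma$ increases by at least $u\Delta-2uN'-2u^2\Delta^2\ge1/32$.

No move decreases $\Gamma$. Each move either increases it by at least $1/32$ or increases the number of coordinates at $\pm1$. The walk therefore ends after $O(N'^2)$ moves. ∎

### B. Proof of Theorem 2(a)

If $\delta\ge\alpha_1\beta_1$, take $c=0$. Otherwise, rescale so that $\alpha_1=\beta_1=1$. Since constant changes in $\delta$ are harmless, it suffices to obtain error $9\delta$ when $\delta=2^{-L}$ for an integer $L\ge1$. Rotate so that $U$ has orthogonal rows of norms $\alpha_i$ and $V$ has orthogonal rows of norms $\beta_j$.

**Requests.** Consider matrices $U',V'$ with the same column partition as $U,V$, and numbers $p\ge\|U'\|$, $q\ge\|V'\|$ and $0<\delta'\le pq$. We can *request* that $\|\sum_s(c_s-1)U_s'V_s'^\top\|\le\delta'$ by giving Lemma 1 the data
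$$A_{ts}=\frac12\begin{bmatrix}U_s'/p\\V_s'/q\end{bmatrix}\begin{bmatrix}U_s'/p\\V_s'/q\end{bmatrix}^\top,\qquad\epsilon_t=\frac{\delta'}{2pq}.$$
This adds to $R$ twice the *cost* $(q^2\|U'\|_F^2+p^2\|V'\|_F^2)/\delta'^2$. Write $M=M(\delta)\ge1$. We will impose at most $M$ equations and make requests of total cost $O(M)$.

For $0\le k<L$, let $I_k=\{i:2^{-k-1}<\alpha_i\le2^{-k}\}$, and let $I_L=\{i:\alpha_i\le2^{-L}\}$. Define $J_l$ from $\beta$ in the same way. These sets divide the error matrix into blocks $(k,l)$, and we ignore empty blocks. Put $W_{kl}=4^{L-k-l}$.

**Light blocks: $k+l\ge L$.** Multiply the rows of $U$ in $I_k$ by $2^k$, and the rows of $V$ in $J_l$ by $2^l$. Both resulting matrices have norm at most $1$. Their squared row norms are at most $\min\{1,x_{i1}\}\le g_i$ and $\min\{1,x_{1j}\}\le h_j$, respectively.

One request with $p=q=\delta'=1$ thus costs at most $M$. It bounds block $(k,l)$ of the original error by $2^{-k-l}$. Blocks with the same value of $k+l$ have disjoint rows and disjoint columns. Hence the light blocks together have norm at most $2\delta$.

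**Exact blocks: $k+l<L$ and $W_{kl}>16\min\{\max I_k,\max J_l\}$.** Whenever $k+l<L$, the entries of the block satisfy $W_{kl}/16<x_{ij}\le W_{kl}$. In an exact block, therefore, $x_{ij}>\min\{i,j\}$. This implies $i\le h_j$ if $i\le j$, and $j\le g_i$ if $j\le i$. So the exact blocks contain at most $M$ entries. We force each of them to vanish by a linear equation.

**Remaining blocks.** Put $\bar g_k=\sum_{i\in I_k}g_i$ and $\bar h_l=\sum_{j\in J_l}h_j$. Every remaining block satisfies
$$|I_k|W_{kl}\le64\bar g_k,\qquad|J_l|W_{kl}\le64\bar h_l.\tag{11}$$
Indeed, at least half of the indices $i\in I_k$ have $i\ge\frac12\max I_k$. For such an $i$, take $j=\min\{i,\max J_l\}$. Then $j\ge W_{kl}/32$ and $x_{ij}\ge W_{kl}/16$, so $g_i\ge W_{kl}/32$. The second inequality is symmetric.

Among the remaining blocks, let $k(l)$ be the least row index in column $l$, and let $l(k)$ be the least column index in row $k$. Give block $(k,l)$ the offsets $u=k-k(l)$ and $v=l-l(k)$. Applying (11) to the blocks $(k,l(k))$ and $(k(l),l)$ yields
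$$|I_k|W_{kl}\le64\cdot4^{-v}\bar g_k,\qquad|J_l|W_{kl}\le64\cdot4^{-u}\bar h_l.$$

First consider blocks with $u\le v$. Merge those with the same $k$ and $u$ into one strip, and let $l_0$ be its least column index. Request error $2^{-u/2}\delta$ for this strip, with $p=2^{-k}$ and $q=2^{-l_0}$. This is allowed because $k+l_0<L$. With sums taken over the strip, its cost is at most
$$2^u\Big(|I_k|W_{kl_0}+\sum_l|J_l|W_{kl}\Big)\le64\cdot2^{-u}\Big(\bar g_k+\sum_l\bar h_l\Big).$$
For fixed $u$, the strips have disjoint rows. They also have disjoint columns, since $l$ determines $k=k(l)+u$. Their combined cost is at most $64\cdot2^{-u}M$, and their combined error has norm at most $2^{-u/2}\delta$. Summing over $u$ gives cost at most $128M$ and error at most $3.5\delta$.

Blocks with $v<u$ are handled in the same way, with rows and columns exchanged. One application of Lemma 1 now gives $O(M)$ terms and total error at most $2\delta+7\delta$. ∎

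### C. Proof of Theorem 2(b)

The following construction also serves for Theorem 3(b).

**Lemma 7 (A Hard Orthonormal System).** *Let $\alpha,\beta$ have length $r$, and let $0<\delta\le\alpha_1\beta_1$. There is a matrix $\Phi$ with $r$ orthonormal rows and the following property. Suppose $c$ is real and $G=\Phi\,\mathrm{diag}(c)\Phi^\top$ satisfies*
$$G_{ii}\ge\tfrac12,\qquad\alpha_i^2\sum_{j\ne i}\beta_j^2G_{ij}^2\le\delta^2$$
*whenever $\alpha_i\beta_i\ge\delta$. Then $\|c\|_0\ge\frac1{61}\sum_jh_j$.*

*Proof.* For even $j$ with $\beta_j>0$, let $i_j$ be the least maximizer in the definition of $h_j$. If $i_j>1$, then $x_{i_jj}>1$, since otherwise $i=1$ would also be a maximizer. It follows in all cases that $\alpha_i\beta_i\ge\delta$ for $i\le i_j$.

Let $o_j=\lceil i_j/2\rceil$. For odd $i\le i_j$, put $y_{ij}=\min\{1,x_{ij}/o_j\}$, and set all other $y_{ij}$ to zero. Then $\sum_iy_{ij}\ge h_j/2$ for every even $j$.

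For each odd $i$, group the indices $j$ according to $y_{ij}\in(2^{-e-1},2^{-e}]$, $e\ge0$. Let $n_e$ be the sizes of the nonempty groups. Give $\Omega_i=\prod_e\{0,\dots,n_e\}$ the uniform probability measure, with an empty product being one point. Assign to the members $j$ of group $e$ an orthonormal basis $\psi_{ij}$ of the mean-zero functions of coordinate $e$.

On the disjoint union of the $\Omega_i$, with the sum $P$ of these measures, define
$$\varphi_i=\mathbf 1_{\Omega_i}\quad(i\text{ odd}),\qquad\varphi_j=o_j^{-1/2}\sum_{i\le i_j,\ i\text{ odd}}\psi_{ij}\mathbf 1_{\Omega_i}\quad(j\text{ even}).$$
For even $j$ with $\beta_j=0$, use instead the indicator of a new point of mass one. These functions are orthonormal. Set $\Phi_{jz}=\varphi_j(z)\sqrt{P(z)}$.

Now $G_{ij}=\int\varphi_i\varphi_j\,d\pi$ for the signed measure $\pi(z)=c_zP(z)$. Fix an odd $i$ with some $y_{ij}>0$, and suppose that $\pi$ has $m_i$ atoms in $\Omega_i$. Its marginal $\pi_e$ on coordinate $e$ has at most $m_i$ atoms and total mass $G_{ii}$. Parseval's identity and Cauchy–Schwarz give
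$$\sum_{j\in\text{group }e}\Big(\int_{\Omega_i}\psi_{ij}\,d\pi\Big)^2=(n_e+1)\sum_z\pi_e(z)^2-G_{ii}^2\ge G_{ii}^2\Big(\frac{n_e}{m_i}-1\Big).$$
Multiply by $2^{-e-1}$ and sum over $e$. The hypothesis yields
$$1\ge\sum_{j\ne i}x_{ij}G_{ij}^2\ge G_{ii}^2\Big(\frac{\sum_jy_{ij}}{2m_i}-1\Big).$$
Thus $m_i\ge\sum_jy_{ij}/10$, and so $\|c\|_0\ge\frac1{20}\sum_{j\text{ even}}h_j$.

Finally, $h_1\le1\le\|c\|_0$, and (6) implies $h_{j+1}\le2h_j$. Therefore $\sum_jh_j\le1+3\sum_{j\text{ even}}h_j\le61\|c\|_0$. ∎

To prove Theorem 2(b), exchange $\alpha$ and $\beta$ if necessary so that $\sum_jh_j\ge\sum_ig_i$ at accuracy $2\delta$. Take $\Phi$ from Lemma 7 at that accuracy, and set $U=\mathrm{diag}(\alpha)\Phi$ and $V=\mathrm{diag}(\beta)\Phi$.

The error in (7) is $\mathrm{diag}(\alpha)(G-I)\mathrm{diag}(\beta)$. Its diagonal entries and row norms are at most $\delta$ in magnitude, which verifies both hypotheses of the lemma. Hence $\|c\|_0\ge M(2\delta)/122\ge M(\delta)/488$. ∎

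### D. Proof of Theorem 3

**Upper bound.** The matrices $U,V$ in Algorithm 1 have the singular values (4). The ratio $\alpha_i^2/\beta_i^2=1+(\sigma_i+\mu)/\nu$ is nonincreasing in $i$. Thus $\alpha_i\beta_j\le\alpha_j\beta_i$ for $j\le i$, which gives $g_i\le h_i$ and $M(\delta)\le2m_*(\delta)$.

With $E=\widehat K-K$, inequality (7) states that
$$\nu^{-1}\|Ey\|^2+\|Ey\|_{K^{-1}}^2\le\delta^2\|y\|_K^2\quad\text{for all }y.\tag{12}$$
For $0\preceq D\preceq I$, it follows that
$$\begin{aligned}|y^\top(\widehat H_D-H_D)y|&\le2\|D^{1/2}Ky\|\,\|Ey\|+\|Ey\|^2+\nu|y^\top Ey|\\&\le\delta\,y^\top H_Dy+(\delta^2+\delta)\nu\|y\|_K^2\ \le\ 3\delta\,y^\top H_Dy.\end{aligned}$$
Since $\delta=\epsilon/3$, this proves (a).

For the lower bound, we need a partial converse to (12).

**Lemma 8 (Necessary Condition).** *Let $\widehat K$ be $\epsilon$-accurate with $\epsilon\le1/2$. Suppose $(Ky)_A=0$ for a set $A$ of data indices, and put $e=(\widehat Ky)_A$. Then*
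$$e^\top(\nu^{-1}I+K_{AA}^{-1})e\le3\epsilon^2\|y\|_K^2.$$

*Proof.* By (3), $|x^\top(\widehat H_D-H_D)y|\le\epsilon\|x\|_{H_D}\|y\|_{H_D}$. We use vectors $x$ supported on $A$. Taking $D=0$ gives $\widehat K\succ0$ and $e^\top K_{AA}^{-1}e\le\epsilon^2\|y\|_K^2$.

Next let $D$ be the indicator of $A$. Put $B=K_{AA}^2+\nu K_{AA}$ and $S=\widehat K_{AA}+\nu I$. Then
$$x^\top H_Dy=0,\quad x^\top\widehat H_Dy=x_A^\top Se,\quad\|x\|_{H_D}^2=x_A^\top Bx_A,\quad\|y\|_{H_D}^2=\nu\|y\|_K^2.$$
Hence $\|B^{-1/2}Se\|^2\le\epsilon^2\nu\|y\|_K^2$. The $AA$ block of (3) gives $S^2\succeq\widehat K_{AA}^2+\nu\widehat K_{AA}\succeq B/2$, so $SB^{-1}S\succeq I/2$. Therefore $\|e\|^2/\nu\le2\epsilon^2\|y\|_K^2$. ∎

We apply the lemma when $q_1,\dots,q_r$ are the normalized indicators of disjoint groups of data points and
$$K_1=\sum_j\sigma_jq_jq_j^\top,\qquad\widehat K_1=\sum_{i,j}\sqrt{\sigma_i\sigma_j}\,G_{ij}\,q_iq_j^\top.\tag{13}$$
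In this setting, $\epsilon$-accuracy implies
$$\|\mathrm{diag}(\beta)(G-I)\mathrm{diag}(\beta)\|\le\epsilon,\qquad\alpha_i^2\sum_{j\ne i}\beta_j^2G_{ij}^2\le3\epsilon^2.\tag{14}$$
The first bound is (3) with $D=0$. The second follows from Lemma 8 by taking $A$ to be group $i$ and maximizing over $y\in\mathrm{span}\{q_j:j\ne i\}$.

**Lower bound.** Use groups of two points, and take $\Phi$ from Lemma 7 with $\delta=15\epsilon$. Let the features be the columns of $[q_1,\dots,q_r]\,\mathrm{diag}(\sqrt\sigma)\,\Phi$. Then (13) holds with $G=\Phi\,\mathrm{diag}(c)\Phi^\top$, and (14) verifies the second hypothesis of Lemma 7.

It remains to show that $G_{ii}\ge1/2$ whenever $\alpha_i\beta_i\ge15\epsilon$. If $\sigma_i\ge\mu$, then (14) gives $|G_{ii}-1|\le2\epsilon\le1/2$.

If $\sigma_i<\mu$, let $A$ consist of the first point of group $i$. Let $y$ equal $(-\sigma_i/(\sigma_i+2\mu),\,1)$ on this group and zero elsewhere. Then
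$$(Ky)_A=0,\qquad\|y\|_K^2\le2\mu,\qquad|(\widehat Ky)_A|=\frac{\sigma_i\mu}{\sigma_i+2\mu}|G_{ii}-1|\ge\frac{\sigma_i}3|G_{ii}-1|.$$
Lemma 8 gives $\sigma_i^2(G_{ii}-1)^2/(\nu\mu)\le54\epsilon^2$, and (14) gives $\beta_i^4(G_{ii}-1)^2\le\epsilon^2$. Since $\alpha_i^2\beta_i^2\le\beta_i^4+\sigma_i^2/(\nu\mu)$, we obtain $(G_{ii}-1)^2\le55/225<1/4$.

Lemma 7 now gives $\|c\|_0\ge m_*(15\epsilon)/61=\Omega(m_*(\epsilon))$. ∎

### E. Proof of Theorem 5

Choose distinct integers $t_1,\dots,t_r$, and place $\sigma_j$ data points at $Tt_j$. As $T\to\infty$, the matrix $K_1$ converges to the one in (13). The matrices $H_D\succeq\nu\mu I$ converge uniformly in $D$. For large $T$, accuracy $\epsilon$ for the actual kernel therefore implies accuracy $2\epsilon$ for the limit, separately for each $D$.

We work with the limit. An approximation (8) has the form (13) with
$$G_{ij}=f(t_i-t_j),\qquad f(u)=\sum_sc_s\cos(\omega_sTu).$$

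**(a)** Set $t_i=-(i-1)(b+1)$ for $i\le a$ and $t_{b+j}=j$ for $1\le j\le b$. Choose the other locations arbitrarily. Let $G_a$ be the leading $a\times a$ block of $G$. Since $\beta_a^2\ge1/2$, applying (14) with $2\epsilon$ gives
$$\|G_a-I\|\le\tfrac12,\qquad\sum_{j=b+1}^{2b}G_{ij}^2\le\theta^2\quad(i\le a),\tag{15}$$
where $\theta^2=12\epsilon^2/(\alpha_a^2\beta_{2b}^2)$.

Let $n'=a(b+1)$ and $C=[f(u-v)]_{u,v=1}^{n'}$. This symmetric matrix has rank at most $2m$ and trace at least $n'/2$. Its entries with $u\equiv v\pmod{b+1}$ form $b+1$ copies of $G_a$. Every other difference in $\{1,\dots,n'-1\}$ equals $t_j-t_i$ for exactly one pair with $i\le a$ and $b<j\le2b$. Thus
$$\|C\|_F^2\le(b+1)\tfrac94a+2n'a\theta^2=n'\big(\tfrac94+2a\theta^2\big).$$
It follows that
$$2m\ge\frac{\mathrm{Tr}[C]^2}{\|C\|_F^2}\ge\frac{ab}{9+8a\theta^2}\ge\frac b{17}\min\{a,\theta^{-2}\}.$$

**(b)** It suffices to prove (15) with $\theta^2=12\mu^2/(\sigma_a\sigma_{2b})$. Add $\mu^2I/4$ to the inequalities for $D=I$ and take square roots, which preserves the semidefinite order. This gives $\pm(\widehat K-K)\preceq2\epsilon(K+\mu I/2)$, and hence $\|G_a-I\|\le5\epsilon\le1/2$.

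For $y\in\mathrm{span}\{q_{b+1},\dots,q_{2b}\}$, we have
$$\|\widehat Ky\|^2\le y^\top\widehat H_Iy\le2y^\top H_Iy\le12\mu^2\|y\|^2.$$
Taking the component along $q_i$ gives $\sigma_i\sum_{j=b+1}^{2b}\sigma_jG_{ij}^2\le12\mu^2$, as required.

**(c)** We use Montgomery-Smith's inequality [23, Theorem 1]: partial sums $S_j$ of i.i.d. random vectors satisfy
$$\Pr(\|S_j\|>10\theta)\le3\Pr(\|S_m\|>\theta)\qquad(j\le m).$$
Set $t_j=j-1$ and $Y_s=c_s\big(\beta_{u+1}\cos(\omega_sTu)\big)_{u=1}^{r-1}$. By (14), with probability at least $0.99$,
$$\sum_sc_s\ge\tfrac12,\qquad\Big\|\sum_sY_s\Big\|^2\le\theta^2:=\frac{12\epsilon^2}{\alpha_1^2}.\tag{16}$$
For all real $z$, we have $\cos^2z+\cos^22z\ge7/16$. Pairing each $u$ with $2u$ uses every coordinate at most twice, so
$$\|Y_s\|^2\ge\tfrac7{32}c_s^2\sum_{u\ge1}\beta_{2u+1}^2\ge\tfrac1{10}c_s^2(d-2).$$
On the event (16), therefore, $\sum_s\|Y_s\|^2\ge(d-2)/(40m)$.

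Let $\xi_s$ be independent uniform signs, and put $W=\|\sum_s\xi_sY_s\|^2$. Given the $Y_s$, we have $\mathbb EW=\sum_s\|Y_s\|^2$ and $\mathbb EW^2\le3(\mathbb EW)^2$. The Paley–Zygmund inequality gives
$$\Pr\Big(W\ge\frac{d-2}{80m}\Big)\ge\frac{0.99}{12}>0.08.$$
Given the signs, $\sum_s\xi_sY_s$ is a difference of two sums, each distributed as some $S_j$. Montgomery-Smith's inequality gives $\Pr(W>400\theta^2)\le0.06$.

These two bounds force $(d-2)/(80m)\le400\theta^2$. Since $d\ge3$, this gives $m=\Omega(\alpha_1^2d/\epsilon^2)$. ∎
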